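\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Minimax Optimal One-Pass Compromise Decisions\\ for High-Dimensional Convex Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compromise decision combines independent replications of a stochastic program into one decision. We determine its best possible worst-case accuracy, up to absolute constants, for convex Lipschitz costs in dimension $p$. No smoothness is assumed. Each of $m$ replications sees $n\ge3$ scenarios and sends one report of $B$ bits. The aggregation step may use $n_0\le mn$ scenarios of its own. Our upper bounds require $B\ge C_0p^2\log(mn)$, and our lower bounds require $p\ge100\log(200mB)$. When $n_0=0$, no scheme improves on the optimality gap $n^{-1/2}$ of a single replication. When $n_0=n\ge p$, the minimax expected gap has order $(mn)^{-1/2}+p^{1/4}n^{-3/4}$, so the accuracy of the pooled sample is attainable exactly when $m=O(\sqrt{n/p})$. We give the rate for every $n_0$, and the corresponding rate for the distance to the optimal decision when costs are strongly convex. In the optimal scheme each replication reports at most $p+2$ weighted points and one slope, which correct the aggregator's sampled objective by a linear term.
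\end{abstract}

\section{Motivation}\label{sec:intro}

Large stochastic programs are solved by sampling, and a prudent user repeats the run. Given the stochastic programming (SP) model
\begin{equation}\label{eq:sp}
\min_{x\in X}\ f(x)\triangleq\E[F(x,\tilde\xi)],\qquad X\subset\R^p,
\end{equation}
and $m$ independent runs with $n$ scenarios each, the user must still implement a single decision. Sen and Liu \cite{SL} proposed the \emph{compromise decision}, which minimizes the average of the runs' cutting-plane models plus a quadratic penalty on the distance to their average decision. One would like this decision to be as good as one computed from all $mn$ scenarios.

Diao and Sen \cite{DS} began the finite-sample theory of compromise decisions. For general convex programs they bound the mean error by $O(n^{-\lambda})$ for any $\lambda<\frac12$. This bound does not improve with $m$, whereas the pooled sample supports an error of order $(mn)^{-1/2}$.

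More is known for smooth costs. Zhang, Duchi and Wainwright \cite{ZDW} show that averaging decisions attains the pooled rate under curvature and higher-order smoothness conditions, if $m$ is not too large. Shamir, Srebro and Zhang \cite{SSZ} show that averaging can fail. They, and Jordan, Lee and Yang \cite{JLY}, correct one sampled objective with gradients collected at a common point, which must first be distributed. On the negative side, Arjevani and Shamir \cite{AS} prove a one-round lower bound for $O(p^2)$ bits and local quadratics that do not arise from random sampling. Salehkaleybar, Sharifnassab and Golestani \cite{SSG} study smooth costs and an aggregator without data. They show that one round then gains only a factor of about $(mB)^{1/p}$ in high dimension, where $B$ is the report length.

Recourse functions are usually nonsmooth, their minimizers may be degenerate, and an aggregator can usually draw scenarios. This leads to three questions.
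\begin{enumerate}
\item Can one pass of replication and aggregation attain the pooled accuracy without regularity assumptions?
\item What should a replication report, and which compromise problem should be solved?
\item How many scenarios does the aggregation step need?
\end{enumerate}

Section \ref{sec:background} proves a sampling bound for nonnegative convex functions. Section \ref{sec:upper} presents the new compromise problem and its sample complexity. Section \ref{sec:lower} proves the matching lower bounds.

\subsection{Notations}

The set $X$ is compact and convex with Euclidean diameter $D>0$. We fix a minimizer $x^*$ of \eqref{eq:sp} and write $\gap(x)=f(x)-f(x^*)$ and $X^*_\epsilon=\{x\in X:\gap(x)\le\epsilon\}$. As in \cite{DS}, the pessimistic distance between sets is $\Delta(A,A')=\sup_{x\in A}\inf_{x'\in A'}\|x-x'\|$. For a random scalar or vector, $\|U\|_{L^2}=(\E\|U\|^2)^{1/2}$. Logarithms are natural. The letters $c,C,C_0$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

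\begin{assumption}\label{as}
$F(x,\tilde\xi)$ is integrable for each $x$. There are $L>0$, $\mu\ge0$ and a measurable subgradient map $G$ with $\|G\|\le L$ such that, for all $x,z\in X$ and all $\xi$,
\[
R(x;z,\xi)\triangleq F(x,\xi)-F(z,\xi)-\ip{G(z,\xi)}{x-z}-\tfrac\mu2\|x-z\|^2\ \ge\ 0 .
\]
\end{assumption}

The \emph{convex case} is $\mu=0$, and the \emph{strongly convex case} is $\mu>0$. We call $R$ the \emph{residual} of the cut at $z$. Adding the inequalities for $(x,z)$ and $(z,x)$ gives $\mu D\le2L$. The residual is convex in $x$, with Lipschitz constant $2L+\mu D\le4L$. We put $g(z)=\E[G(z,\tilde\xi)]$ and note that $\gap(x)\ge\frac\mu2\|x-x^*\|^2$.

\begin{definition}[One-Pass Compromise Scheme]\label{def:scheme}
Each of $m$ replications observes $n$ scenarios and sends one report of $B\ge1$ bits. An aggregator observes the reports and $n_0\ge0$ further scenarios, and returns $\hat x\in X$. All scenarios are i.i.d. The participants know $X$, $F$ and $G$, but not the distribution of $\tilde\xi$. They may use unlimited computation, and shared randomness independent of the scenarios.
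\end{definition}

With $n_0=0$ and reports written in $B$ bits, this covers the averaging of decisions and the compromise based on Stochastic Decomposition in \cite{SL} and \cite[Section 5]{DS}. It excludes the variants in \cite[Sections 3 and 4]{DS}, which use all sampled objectives in full or a second exchange of information.

The minimax gap and the minimax distance are
\[
\mathcal G=\sup_{(X,F)}\ \inf_{\text{scheme}}\ \sup_{\text{law of }\tilde\xi}\E[\gap(\hat x)],\qquad
\mathcal D=\sup_{(X,F)}\ \inf_{\text{scheme}}\ \sup_{\text{law of }\tilde\xi}\E\|\hat x-x^*\| .
\]
For $\mathcal G$, the outer supremum is over convex programs in $\R^p$ with constant $L$ and diameter at most $D$. For $\mathcal D$, it is over strongly convex programs in $\R^p$ with constants $L$ and $\mu$.

\subsection{Contributions}

With the convention $1/0=\infty$, let
\[
\kappa=\min\Big\{1,\ \frac{(pn)^{1/4}}{n_0^{1/2}},\ \sqrt{\frac n{n_0}}\Big\},\qquad
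\omega=\min\Big\{1,\ \frac{(pn)^{1/6}}{n_0^{1/3}},\ \sqrt{\frac n{n_0}}\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $n\ge3$, $0\le n_0\le mn$, $B\ge C_0p^2\log(mn)$ and $p\ge100\log(200mB)$. Then
\[
\mathcal G\asymp\frac{LD}{\sqrt n}\Big(\frac1{\sqrt m}+\kappa\Big),\qquad
\mathcal D\asymp\frac{L}{\mu\sqrt n}\Big(\frac1{\sqrt m}+\omega\Big).
\]
The upper bounds hold without the condition on $p$, and the lower bounds hold without the condition $B\ge C_0p^2\log(mn)$.
\end{theorem}

This follows from Theorems \ref{thm:upper} and \ref{thm:lower}. Table \ref{tab} lists three special cases. For convex programs with $p\le n$, replication begins to help when the aggregator has about $\sqrt{pn}$ scenarios. It delivers the pooled accuracy when the aggregator has about $m\sqrt{pn}$, a fraction $\sqrt{p/n}$ of the pooled sample size. The rates stay the same as $B$ grows from nearly quadratic to exponential in $p$.

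\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Aggregation sample & Convex: $\mathcal G/(LD)$ & Strongly convex: $\mu\mathcal D/L$\\ \hline
$n_0\le\sqrt{pn}$ & $n^{-1/2}$ & $n^{-1/2}$\\ \hline
$n_0=n$ & $(mn)^{-1/2}+p^{1/4}n^{-3/4}$ & $(mn)^{-1/2}+p^{1/6}n^{-2/3}$\\ \hline
$n_0=\lceil m\sqrt{pn}\,\rceil$ & $(mn)^{-1/2}$ & $\min\{m^{-1/3}n^{-1/2},\,n_0^{-1/2}\}$\\ \hline
\end{tabular}
\caption{Minimax orders under the hypotheses of Theorem \ref{thm:main}, for $p\le n$.}\label{tab}
\end{table}

The upper bound splits the cost into a cut and its residual. The replications estimate the mean slope of the cut, and the aggregator samples only the residual. At a kink, the residual of any single cut can be large on $X^*_\epsilon$. We therefore take the cut at a random point, drawn from an accuracy certificate in the sense of \cite{NOR}. The residual is then nonnegative and has a small mean at all good decisions, which makes it cheap to sample. Each replication builds its own certificate, so no common point is needed.

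Several ingredients are borrowed. Linear corrections and subgradient control variates appear in \cite{CP,Higle,JZ,JLY,SSZ}. Carmon, Livni and Yehudayoff \cite{CLY} exploit the nonnegativity of the residual at the true optimum to analyze sample average approximation. Other sources are credited where they are used.

\section{Background: Sampling Nonnegative Convex Functions}\label{sec:background}

Call a probability measure $\pi$ on $X$ \emph{$\alpha$-log-concave} if its density with respect to Lebesgue measure on the affine hull of $X$ is proportional to $e^{-V}$, with $V$ continuous and $\alpha$-strongly convex on $X$. We write $\pi(H)=\int H\,d\pi$. The Brascamp--Lieb inequality \cite{BL} gives
\[
\Var_\pi(H)\le\alpha^{-1}\pi(\|\nabla H\|^2)\qquad\text{for every Lipschitz function }H .
\]

\begin{lemma}\label{lem:var}
If $\pi$ is $\alpha$-log-concave and $H\ge0$ is $\Lambda$-Lipschitz, then $\Var_\pi(H)\le4\Lambda\alpha^{-1/2}\pi(H)$.
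\end{lemma}
\begin{proof}
Let $t=\Lambda\alpha^{-1/2}$ and write $H=\min\{H,t\}+(H-t)_+$. The first term has second moment at most $t\,\pi(H)$. By the Brascamp--Lieb and Markov inequalities, the second has variance at most $t^2\pi\{H>t\}\le t\,\pi(H)$. Add the two standard deviations.
\end{proof}

We apply this to the regularized Gibbs distribution of a sampled objective, which Gopi, Lee and Liu \cite{GLL} used for private convex optimization. In the next bound the sampling error is proportional to the mean of the sampled functions.

\begin{lemma}\label{lem:gibbs}
Let $\varphi$ be continuous and $\rho$-strongly convex on $X$, with $\rho>0$. Let $R_1,\dots,R_k$ be i.i.d., uniformly bounded, nonnegative, convex and $\Lambda$-Lipschitz functions on $X$, with mean $r$ and average $\hat r$. Given these, draw $x$ from the measure $\pi$ with density proportional to $e^{-\beta(\varphi+\hat r)}$, where $\beta>0$. If $\tau\triangleq4\Lambda\sqrt{\beta/\rho}\,/k\le\frac18$, then for every fixed $u\in X$,
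\[
\E[(\varphi+r)(x)]\le(\varphi+r)(u)+p/\beta+4\tau\,\E[r(x)] .
\]
\end{lemma}
\begin{proof}
Step 1 is the standard bound on the optimization error (cf.\ \cite{KV}). Step 2 is a replace-one argument in the manner of \cite{BE}, sharpened by Lemma \ref{lem:var}.

\textbf{(Step 1: Optimization error).} Let $H=\varphi+\hat r-\min_X(\varphi+\hat r)$ and $Z(\beta)=\int_Xe^{-\beta H}$. Contract $X$ by a factor $t\in(0,1]$ about a minimizer of $H$. Convexity gives $Z(\beta)\ge t^pZ(t\beta)$, so $\beta^pZ(\beta)$ is nondecreasing. Its logarithmic derivative is $p/\beta-\pi(H)$. Hence $\pi(H)\le p/\beta$, and
\[
\E[(\varphi+\hat r)(x)]\le(\varphi+r)(u)+p/\beta .
\]

\textbf{(Step 2: Sampling error).} Let $R_0$ be a further independent copy. For $t\in[0,1]$, define $\pi_t$ like $\pi$, with $R_1$ replaced by $(1-t)R_1+tR_0$. By symmetry,
\[
\E[\hat r(x)]=\E[\pi_0(R_1)],\qquad \E[r(x)]=\E[\pi_0(R_0)]=\E[\pi_1(R_1)] .
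\]
For bounded $H$ we have $\frac d{dt}\pi_t(H)=\frac\beta k\Cov_{\pi_t}(H,R_1-R_0)$. Each $\pi_t$ is $\beta\rho$-log-concave, so Lemma \ref{lem:var} gives $\frac\beta k\Var_{\pi_t}(R_i)\le\tau\,\pi_t(R_i)$ for $i=0,1$. Put $S(t)=\pi_t(R_0+R_1)$. Then
\begin{align*}
S'(t)&=\tfrac\beta k\big(\Var_{\pi_t}(R_1)-\Var_{\pi_t}(R_0)\big)\le\tau S(t),\\
\tfrac d{dt}\pi_t(R_1)&\le\tfrac\beta k\big(\tfrac32\Var_{\pi_t}(R_1)+\tfrac12\Var_{\pi_t}(R_0)\big)\le\tfrac32\tau S(t)\le\tfrac32\tau e^\tau S(0).
\end{align*}
Integrating and taking expectations,
\[
\E[r(x)]-\E[\hat r(x)]\le\tfrac32\tau e^\tau\big(\E[r(x)]+\E[\hat r(x)]\big).
\]
If the left side is positive, the right side is at most $3\tau e^\tau\E[r(x)]$. In either case the left side is at most $4\tau\E[r(x)]$. Add this to Step 1.
\end{proof}

\section{Sample Complexity of Corrected Compromise Decisions}\label{sec:upper}

\subsection{The Replication and Aggregation Steps}

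Let $n\ge3$ and $h=\lfloor n/3\rfloor\ge n/5$. Fix $y_1\in X$ and a $(D/h)$-net $\mathcal N\subset X$ with at most $(1+2h)^p$ points. Define step sizes and base weights for $t=1,\dots,h$ by
\[
(\gamma_t,\bar w_t)=\Big(\frac D{L\sqrt h},\ \frac1h\Big)\ \text{ if }\mu=0,\qquad
(\gamma_t,\bar w_t)=\Big(\frac2{\mu(t+1)},\ \frac{2t}{h(h+1)}\Big)\ \text{ if }\mu>0 .
\]
Given points $z_t$, vectors $v_t$ and a probability vector $w$, put
\[
Q^v_w(x)=\sum_{t=1}^hw_t\Big[\ip{v_t}{z_t-x}-\tfrac\mu2\|z_t-x\|^2\Big],\qquad x\in\R^p .
\]

\begin{algorithm}[h]
\caption{Corrected Compromise Decision}\label{alg}
\textsl{Replication} Step. Each replication forms three disjoint batches of $h$ scenarios.
\begin{enumerate}
\item With the first batch $\xi_1,\dots,\xi_h$, let $z_t$ be a point of $\mathcal N$ nearest to $y_t$, let $G_t=G(z_t,\xi_t)$, and let $y_{t+1}$ be the projection of $y_t-\gamma_tG_t$ on $X$.
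\item Let $\hat g_t$ be the average of $G(z_t,\cdot)$ over the second batch. Draw a random vertex $w$, with mean $\bar w$, of the polytope of probability vectors satisfying $Q^{\hat g}_w=Q^{\hat g}_{\bar w}$. Round its entries up or down to multiples of $1/((p+2)h)$ to obtain a probability vector $w'$.
\item Average $\sum_tw'_tG(z_t,\cdot)$ over the third batch, and round the result to within $L/\sqrt{mh}$ to obtain $s$. Report $s$ and the pairs $(z_t,w'_t)$ with $w'_t>0$.
\end{enumerate}
\textsl{Aggregation} Step. Let $\bar s$ be the average reported slope. Let $\nu$ be the average of the $m$ reported distributions $\sum_tw'_t\delta_{z_t}$, and let $\bar x$ be the mean of $\nu$. Pair the aggregator's scenarios $\xi^0_j$ with independent draws $Z_j\sim\nu$, and form the \textsl{corrected} compromise problem
\begin{equation}\label{eq:cp}
\min_{x\in X}\ \Phi(x)\triangleq\ip{\bar s}{x}+\frac1{n_0}\sum_{j=1}^{n_0}R(x;Z_j,\xi^0_j)+\frac\rho2\|x-\bar x\|^2 .
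\end{equation}
Return the mean $\hat x$ of the density on $X$ proportional to $e^{-\beta\Phi}$.
\end{algorithm}

The polytope in Algorithm \ref{alg} contains $\bar w$ and is defined by nonnegativity and $p+2$ linear equations. The random vertex therefore exists and has at most $p+2$ nonzero entries, and $\|w'-w\|_1\le1/h$. This is balanced sampling in the spirit of \cite{DT}. The slope can be rounded to a net of at most $(1+2\sqrt{mh})^p$ points. Thus a report takes at most $C_0p^2\log(mn)$ bits.

For $\mu=0$, up to an additive constant,
\[
\Phi(x)=\frac1{n_0}\sum_jF(x,\xi^0_j)+\Big\langle\bar s-\frac1{n_0}\sum_jG(Z_j,\xi^0_j),\,x\Big\rangle+\frac\rho2\|x-\bar x\|^2 .
\]
This is a compromise problem on $n_0$ scenarios with a corrected first-stage cost vector. By Step 1 of Lemma \ref{lem:gibbs} and Jensen's inequality, $\hat x$ is a $(p/\beta)$-optimal solution of it.

For the analysis, condition on the replication step and define
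\[
r(x)=\int\E[R(x;z,\tilde\xi)]\,\nu(dz),\qquad \mathbf e=\bar s-\int g\,d\nu .
\]
The definition of the residual gives
\begin{equation}\label{eq:identity}
\ip{\bar s}{x}+r(x)+\tfrac\mu2\|x-\bar x\|^2=f(x)+\ip{\mathbf e}{x}+\text{constant}.
\end{equation}

\begin{lemma}\label{lem:report}
Suppose that Assumption \ref{as} holds. Then $\|\mathbf e\|_{L^2}\le5L/\sqrt{mn}$. Moreover, there is a random variable $\Gamma\ge\gap(\bar x)$, determined by the replication step, with the following properties.
\begin{enumerate}
\item If $\mu=0$, then $r\le\gap+\Gamma$ on $X$, and $\|\Gamma\|_{L^2}\le16LD/\sqrt n$.
\item If $\mu>0$, then $r\le2\gap+\Gamma$ on $X$, and $\E[\Gamma]\le CL^2/(\mu n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first reduce the claims to a bound on $Q^g_{w'}$ in one replication, where $g_t=g(z_t)$. That bound holds for the base weights by the usual subgradient analysis, and we show that it survives the sampling of weights.

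\textbf{(Step 1: Reduction).} Before rounding, the errors of the $m$ slopes are independent and centered, with second moments at most $L^2/h$. Hence $\|\mathbf e\|_{L^2}\le2L/\sqrt{mh}\le5L/\sqrt{mn}$.

Let $\bar Q$ be the average of $Q^g_{w'}$ over the replications. By Assumption \ref{as} and Jensen's inequality,
\[
r(x)=f(x)-\int f\,d\nu+\bar Q(x)\le\gap(x)+\bar Q(x),\qquad \gap(\bar x)\le\int\gap\,d\nu\le\bar Q(x^*).
\]
Let $\Gamma$ be the average over the replications of $\max_XQ^g_{w'}$ if $\mu=0$, and of $\max_X(Q^g_{w'}-\gap)$ if $\mu>0$. These maxima are nonnegative, as one sees at $x^*$. It remains to bound them in one replication.

Put $N_t=g_t-G_t$, $N=\sum_t\bar w_tN_t$, $M=\sum_t\bar w_t\ip{N_t}{z_t-x^*}$ and $\varepsilon_t=\|\hat g_t-g_t\|$. The $N_t$ are martingale differences with conditional second moments at most $L^2$, and $\E[\varepsilon_t^2]\le L^2/h$. Since $Q^{\hat g}_w=Q^{\hat g}_{\bar w}$, every $x\in X$ satisfies
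\begin{equation}\label{eq:Q}
Q^g_{w'}(x)\le Q^G_{\bar w}(x)+M+\ip N{x^*-x}+\sum_t(w_t+\bar w_t)\varepsilon_t\|z_t-x\|+\frac{LD+\mu D^2/2}h .
\end{equation}
Given the first two batches, $w$ has mean $\bar w$. Jensen's inequality thus yields
\begin{equation}\label{eq:eps}
\Big\|\sum_t(w_t+\bar w_t)\varepsilon_t\Big\|_{L^2}\le\frac{2L}{\sqrt h}.
\end{equation}
Finally, nonexpansiveness of the projection gives, for $x\in X$,
\begin{equation}\label{eq:sgd}
\ip{G_t}{y_t-x}\le\frac{\|y_t-x\|^2-\|y_{t+1}-x\|^2}{2\gamma_t}+\frac{\gamma_tL^2}2 .
\end{equation}

\textbf{(Step 2: The convex case).} Summing \eqref{eq:sgd} and using $\|z_t-y_t\|\le D/h$, we get $Q^G_{\bar w}\le2LD/\sqrt h$ on $X$. Both $M$ and $D\|N\|$ have $L^2$ norm at most $LD/\sqrt h$. By \eqref{eq:Q} and \eqref{eq:eps},
\[
\big\|\max_XQ^g_{w'}\big\|_{L^2}\le7LD/\sqrt h\le16LD/\sqrt n .
\]

\textbf{(Step 3: The strongly convex case).} Subtract $\frac\mu2\|y_t-x\|^2$ from both sides of \eqref{eq:sgd} and multiply by $t$. As in \cite{LSB}, the right side becomes at most
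\[
\tfrac\mu4\big[t(t-1)\|y_t-x\|^2-t(t+1)\|y_{t+1}-x\|^2\big]+L^2/\mu ,
\]
and the bracket telescopes. Replacing $y_t$ by $z_t$ changes the weighted average of the left sides by at most $(L+\mu D)D/h\le6L^2/(\mu h)$. Hence $Q^G_{\bar w}\le8L^2/(\mu h)$ on $X$.

At $x^*$ we have
\[
\tfrac\mu2\sum_t\bar w_t\|z_t-x^*\|^2\le\sum_t\bar w_t\gap(z_t)\le Q^g_{\bar w}(x^*)=Q^G_{\bar w}(x^*)+M .
\]
Since $\E[M]=0$, it follows that $\E\sum_t\bar w_t\|z_t-x^*\|^2\le16L^2/(\mu^2h)$. The Cauchy--Schwarz inequality then gives
\[
\E\sum_t(w_t+\bar w_t)\varepsilon_t\|z_t-x^*\|\le8L^2/(\mu h).
\]
In \eqref{eq:Q}, use $\|z_t-x\|\le\|z_t-x^*\|+\|x-x^*\|$. The terms that still depend on $x$ are at most $U\|x-x^*\|$, where $U=\|N\|+\sum_t(w_t+\bar w_t)\varepsilon_t$. We have $U\|x-x^*\|\le\gap(x)+U^2/(2\mu)$. By \eqref{eq:eps} and $\sum_t\bar w_t^2\le2/h$, also $\E[U^2]\le CL^2/h$. The last term of \eqref{eq:Q} is at most $4L^2/(\mu h)$. Therefore $\E\max_X(Q^g_{w'}-\gap)\le CL^2/(\mu h)$.
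\end{proof}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as} holds, $n\ge3$ and $B\ge C_0p^2\log(mn)$. There is a one-pass compromise scheme for which the following hold under every distribution.
\begin{enumerate}
\item If $\mu=0$, then $\displaystyle\E[\gap(\hat x)]\le C\frac{LD}{\sqrt n}\Big(\frac1{\sqrt m}+\kappa\Big)$.
\item If $\mu>0$, then $\displaystyle\frac\mu2\,\E\|\hat x-x^*\|^2\le\E[\gap(\hat x)]\le C\frac{L^2}{\mu n}\Big(\frac1m+\omega^2\Big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each of the three terms in $\kappa$ and $\omega$ corresponds to one rule, and the aggregator uses the rule with the best bound. By Lemma \ref{lem:report}, returning $\bar x$ attains the first term. Running the subgradient method on the aggregator's own scenarios gives expected gap at most $CLD/\sqrt{n_0}$ or $CL^2/(\mu n_0)$, by the bounds on $Q^G_{\bar w}$ above with $h=n_0$. This attains the third term.

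Algorithm \ref{alg} attains the middle term. We may assume that this term is below any fixed constant, since otherwise the first rule suffices. Condition on the replication step, so that the residuals in \eqref{eq:cp} are i.i.d.\ with mean $r$. Let $A$ be the conditional expected gap of a draw from the density proportional to $e^{-\beta\Phi}$. By convexity, $\E[\gap(\hat x)]\le\E[A]$. We apply Lemma \ref{lem:gibbs} with $k=n_0$, $u=x^*$ and $\varphi(x)=\ip{\bar s}x+\frac\rho2\|x-\bar x\|^2$.

\textbf{(Proof of Part 1).} Let $\kappa_1=(pn)^{1/4}n_0^{-1/2}\le\frac18$, and choose
\[
\epsilon=8\kappa_1LD/\sqrt n,\qquad\rho=\epsilon/D^2,\qquad\beta=p/\epsilon .
\]
With $\Lambda=2L$ we get $\tau=8LD\sqrt p/(\epsilon n_0)=\kappa_1$. Lemma \ref{lem:gibbs}, identity \eqref{eq:identity} and Lemma \ref{lem:report} give
\[
A\le D\|\mathbf e\|+\tfrac32\epsilon+4\kappa_1(A+\Gamma).
\]
Thus $A\le2D\|\mathbf e\|+3\epsilon+8\kappa_1\Gamma$, and $\E[A]\le LDn^{-1/2}(10m^{-1/2}+152\kappa_1)$.

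\textbf{(Proof of Part 2).} Let $\omega_1=(pn)^{1/6}n_0^{-1/3}\le\frac1{23}$. Choose $\rho=\mu$ and $\beta=p\mu n/(\omega_1L)^2$. With $\Lambda=4L$ we get $\tau=16\omega_1^2\le\frac1{32}$. Since $\ip{\mathbf e}{x^*-x}\le2\|\mathbf e\|^2/\mu+\gap(x)/4$, the same three results give
\[
A\le2\|\mathbf e\|^2/\mu+A/4+p/\beta+4\tau(2A+\Gamma).
\]
Thus $A\le4\|\mathbf e\|^2/\mu+2p/\beta+8\tau\Gamma$, and $\E[A]\le CL^2(m^{-1}+\omega_1^2)/(\mu n)$.
\end{proof}

\subsection{Reliability of the Inexact Corrected Problem}

One may prefer to solve \eqref{eq:cp} with an ordinary solver. The next result covers all of its approximate minimizers, at the cost of a larger factor in $p$ and a logarithm. It is stated in the reliability measure of \cite{DS}.

\begin{theorem}\label{thm:plain}
Suppose that Assumption \ref{as} holds with $\mu=0$, and let $n\ge3$ and $n_0\ge1$. Suppose that
\[
\eta\triangleq\big(p\sqrt n\log(3n_0)/n_0\big)^{1/2}\le\tfrac12,\qquad 0\le\rho\le8\eta L/(D\sqrt n).
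\]
For $\epsilon>0$, let $\hat X$ be the $(\epsilon/2)$-optimal solution set of \eqref{eq:cp}. Then
\[
\E[\Delta(\hat X,X^*_\epsilon)]\le\frac{CLD^2}{\epsilon\sqrt n}\Big(\frac1{\sqrt m}+\eta\Big),\qquad
\Var[\Delta(\hat X,X^*_\epsilon)]\le\frac{CL^2D^4}{\epsilon^2n}\Big(\frac1m+\eta^2\Big).
\]
\end{theorem}
\begin{proof}
Condition on the replication step, and let $\hat r$ be the average of the residuals in \eqref{eq:cp}. They lie in $[0,2LD]$, so their variance at $x$ is at most $2LD\,r(x)$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
|\hat r(x)-r(x)|\le\eta\,r(x)+4LDt/(\eta n_0).
\]
The function $|\hat r-r|-\eta r$ is $6L$-Lipschitz. Take a union bound over a $(D/n_0)$-net of at most $(3n_0)^p$ points, and integrate the tail. For $V=\max_X(|\hat r-r|-\eta r)_+$ this gives
\[
\|V\|_{L^2}\le CLDp\log(3n_0)/(\eta n_0)=C\eta LD/\sqrt n .
\]
If $x\in\hat X$, then $\Phi(x)\le\Phi(x^*)+\epsilon/2$. By \eqref{eq:identity} and Lemma \ref{lem:report},
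\[
\gap(x)\le\epsilon/2+\rho D^2/2+D\|\mathbf e\|+\eta\big(\gap(x)+2\Gamma\big)+2V .
\]
Hence $\gap(x)\le\epsilon+\Theta$, where $\Theta=\rho D^2+2D\|\mathbf e\|+4\eta\Gamma+4V$. Moving $x$ a fraction $\Theta/(\epsilon+\Theta)$ of the way to $x^*$ reaches $X^*_\epsilon$, as in \cite{EN}. So $\Delta(\hat X,X^*_\epsilon)\le D\Theta/\epsilon$. Both claims follow from $\|\Theta\|_{L^2}\le CLDn^{-1/2}(m^{-1/2}+\eta)$.
\end{proof}

For $n_0=n$ and fixed $p$ and $\epsilon$, the mean is $O\big((mn)^{-1/2}+n^{-3/4}\sqrt{\log n}\big)$ and the variance is $O\big((mn)^{-1}+n^{-3/2}\log n\big)$. For comparison, the bounds of \cite{DS} for $\epsilon$-optimal compromise sets of general convex programs are $O(n^{-\lambda})$ and $O(m^{-1}n^{-\lambda}+n^{-2\lambda})$, with $\lambda<\frac12$.

\section{Lower Bounds for All Compromise Schemes}\label{sec:lower}

In the hard instance, the optimal decision is determined by one row of a large table. Each replication has noisy information about which row matters, and its report is too short to describe all the plausible rows. The aggregator must therefore read the row from its own scenarios.

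\subsection{Information Carried by the Reports}

The reports all depend on the same table, so together they might reveal a row about which each one alone says little. The next lemma excludes this. We write $I$ for mutual information in nats. All variables in the lemma have finite range.

\begin{lemma}\label{lem:info}
Let $b=(b_1,\dots,b_K)$ have independent rows in $\{\pm1\}^J$, and let $k$ be an independent uniform index. Given $(b,k)$, let the pairs $(W_i,M_i)$, $i=1,\dots,m$, be independent. Suppose that $W_i$ has law $P_k$, and that $M_i\in\{0,1\}^B$ is drawn from a law depending only on $(i,b,W_i)$. Suppose also that some law $P_0$ satisfies $\E_{P_0}[(dP_l/dP_0)^2]\le v$ for $l=1,\dots,K$. Then, for every integer $T\ge1$,
\[
I(b_k;M_1,\dots,M_m\mid k)\le\frac{T(mB+J)}K+mB\sqrt{v/T}.
\]
\end{lemma}
\begin{proof}
We reveal some independent repetitions of the experiment with the same table. They say little about $b_k$, but they remove most of the dependence among the reports. Conditioning of this kind is familiar from correlation rounding \cite{RT}.

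\textbf{(Step 1: Repetitions).} Given $b$, let $U^1,\dots,U^T$ be independent copies of $\big(k,b_k,(W_i,M_i)_{i\le m}\big)$. Put $H^t=(U^1,\dots,U^{t-1})$, and let $k^t$ be the index in $U^t$. Fix $t$ and identify the original experiment with $U^t$. Given $k$, the variable $W_i$ is independent of $(b,H^t,W_{<i},M_{<i})$. The chain rule therefore gives
\begin{equation}\label{eq:chain}
I(b_k;M_1,\dots,M_m\mid k)\le I(b_k;H^t\mid k)+\sum_{i=1}^mI(b_k;M_i\mid k,H^t,W_{\le i},M_{<i}).
\end{equation}
The indices and the $W$'s in $H^t$ are jointly independent of $b$, and the rest of $H^t$ has at most $T(mB+J)$ bits. As the rows are independent,
\[
I(b_k;H^t\mid k)=\frac1K\sum_{l}I(b_l;H^t)\le\frac{I(b;H^t)}K\le\frac{T(mB+J)}K .
\]

\textbf{(Step 2: One report).} Fix $i$. For a fixed value $w$, draw $M^w$ from the report law for $(i,b,w)$, independently of all repetitions given $b$. Define
\[
\phi_t(l,w)=I(M^w;U^t\mid H^t,\,k^t=l)\in[0,B].
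\]
The law of $(b,H^t,W_{<i},M_{<i},M_i)$ given $k=l$ and $W_i=w$ equals the law of $(b,H^t,W_{<i},M_{<i},M^w)$ given $k=l$. Also, $U^t$ contains $(b_k,W_{<i},M_{<i})$. So the $i$th summand in \eqref{eq:chain} is at most $\frac1K\sum_l\E_{w\sim P_l}[\phi_t(l,w)]$.

The index $k^t$ is independent of $(M^w,H^t)$. Thus, for every $w$,
\[
\sum_{t=1}^T\frac1K\sum_l\phi_t(l,w)=\sum_{t=1}^TI(M^w;U^t\mid H^t)=I(M^w;U^1,\dots,U^T)\le B .
\]
Let $t$ and $l$ be uniform and $w\sim P_0$, all independent. Then $\E[\phi_t(l,w)^2]\le B^2/T$, and the Cauchy--Schwarz inequality gives
\[
\E\Big[\frac{dP_l}{dP_0}(w)\,\phi_t(l,w)\Big]\le B\sqrt{v/T}.
\]
Averaging \eqref{eq:chain} over $t$ completes the proof.
\end{proof}

\subsection{A Two-Stage Linear Program}

Assume $p\ge100\log(200mB)$, and set
\[
d=\lceil50\log(200mB)\rceil,\qquad J=\min\{\lfloor p/2\rfloor,n\},\qquad K=\lceil e^{d/8}\rceil,\qquad\theta=\frac1{8\sqrt n}.
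\]
Then $d+J\le p$ and $J\ge\frac13\min\{p,n\}$. Choose $u_1,\dots,u_K\in\{\pm d^{-1/2}\}^d$ with $\ip{u_l}{u_{l'}}\le\frac12$ for $l\ne l'$. A greedy choice works, because by Hoeffding's inequality each chosen vector excludes at most a fraction $e^{-d/8}$ of the cube. Maxima over such packings were used by Feldman \cite{Fel}.

Let the positive parameters $a,q,\delta$ satisfy
\begin{equation}\label{eq:param}
a\le1,\qquad\delta\le1,\qquad qJ\le1,\qquad qa\sqrt J\le\theta/8,\qquad n_0q\delta^2\le\tfrac1{10}.
\end{equation}
A decision is $x=(z,y)\in\R^d\times\R^J$ with $|z_i|\le d^{-1/2}$ and $|y_j|\le aJ^{-1/2}$. Any remaining coordinates are fixed at zero. Write $Y_j=\sqrt J\,y_j/a\in[-1,1]$. A scenario is $\xi=(\zeta,j,\sigma)$, with $\zeta\in\{\pm d^{-1/2}\}^d$, a type $j\in\{0,\dots,J\}$, and $\sigma\in\{\pm1\}^K$. Its cost is
\begin{equation}\label{eq:hard}
F(x,\xi)=-\ip\zeta z+\mathbf 1\{j\ge1\}\,\frac a{\sqrt J}\max\Big\{0,\ \max_{l\le K}\big[4\ip{u_l}z-3-\sigma_lY_j\big]\Big\}.
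\end{equation}
As a maximum of affine functions, this is the value of a linear program with fixed and complete recourse. Its number of constraints is polynomial in $mB$. The slopes have norm at most $1+\sqrt{17}<5.2$, and the diameter is less than $3$.

The distribution depends on an index $k$ and a table $b\in\{\pm1\}^{K\times J}$, which we draw uniformly and independently.
\begin{itemize}
\item The coordinates of $\zeta$ are independent, $\E[\zeta]=\theta u_k$, and $\zeta$ is independent of $(j,\sigma)$.
\item Each type $j\ge1$ has probability $q$. Given such a type, the $\sigma_l$ are independent with means $\delta b_{lj}$. For type $0$ they are independent uniform signs.
\end{itemize}
Put $\bar Y(x)=\frac1J\sum_jb_{kj}Y_j$. Let $x^*=(u_k,y^*)$ be the decision with $Y_j=b_{kj}$ for all $j$.

\begin{lemma}\label{lem:hard}
Under \eqref{eq:param}, the following hold.
\begin{enumerate}
\item For every $x\in X$, $\ f(x)-f(x^*)\ge\frac\theta2\big(1-\ip{u_k}z\big)+qa\sqrt J\,\delta\big(1-\bar Y(x)\big)\ge0$.
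\item Every one-pass compromise scheme satisfies $\E[\bar Y(\hat x)]\le\frac12$, where the expectation includes $(k,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(Proof of Part 1).} Keeping only the piece $l=k$ in \eqref{eq:hard} gives
\[
f(x)\ge-\theta\ip{u_k}z+qa\sqrt J\big(4\ip{u_k}z-3-\delta\bar Y(x)\big).
\]
Equality holds at $z=u_k$, where that piece is nonnegative and the others are nonpositive. Subtract the value at $x^*$ and use $4qa\sqrt J\le\theta/2$.

\textbf{(Proof of Part 2).} Fix the scheme's internal randomness. Let $W_i$ consist of the $n$ vectors $\zeta$ seen by replication $i$. Let $M$ be the list of reports, and let $S$ consist of the aggregator's pairs $(j,\sigma)$. The likelihood of $S$ factorizes over the entries of $b$, so these entries are independent given $S$. Also, $k$ is independent of $(b,S)$.

The law of a replication's pairs $(j,\sigma)$ depends only on $b$. Hence Lemma \ref{lem:info} applies conditionally on $S$. With $P_0$ uniform, the second moment of the likelihood ratio is $(1+\theta^2)^{dn}\le e^{d/64}$. Take $T=\lceil e^{d/16}\rceil$. Using the independence of the entries of a row,
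\begin{align*}
\frac1J\sum_jI(b_{kj};M\mid k,S)&\le\frac1JI(b_k;M\mid k,S)\le4mBe^{-d/16}+mBe^{-3d/128}\\
&\le5mBe^{-d/50}\le\frac1{40}.
\end{align*}

Within $S$, only the signs $\sigma_k$ of scenarios of type $j$ carry information about $b_{kj}$. Their expected number is $n_0q$. They are independent given $b_{kj}$, and each has relative entropy at most $\delta^2$ with respect to a uniform sign. Thus $I(b_{kj};S\mid k)\le n_0q\delta^2\le\frac1{10}$.

Given $k$, the aggregator's vectors $\zeta$ are independent of $(b,S,M)$. It follows that $\frac1J\sum_jI(b_{kj};\hat x)\le\frac1{40}+\frac1{10}=\frac18$. Since $b_{kj}$ is a uniform sign and $|Y_j|\le1$, Pinsker's inequality gives $\E[b_{kj}Y_j(\hat x)]\le\sqrt{2I(b_{kj};\hat x)}$. Average over $j$ and use concavity.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
If $p\ge100\log(200mB)$ and $0\le n_0\le mn$, then
\[
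\mathcal G\ge c\,\frac{LD}{\sqrt n}\Big(\frac1{\sqrt m}+\kappa\Big),\qquad
\mathcal D\ge c\,\frac L{\mu\sqrt n}\Big(\frac1{\sqrt m}+\omega\Big).
\]
\end{theorem}
\begin{proof}
It suffices to prove each term separately. We use the following rescaling. If a program has subgradient bound $L'$ and modulus $\mu'$, replace $X$ by $\lambda X$ and $F(x,\xi)$ by $(\lambda L/L')F(x/\lambda,\xi)$. The new program has subgradient bound $L$ and modulus $L\mu'/(\lambda L')$. Distances are multiplied by $\lambda$, and gaps by $\lambda L/L'$.

\textbf{(Step 1: The term $\kappa$).} Take $a=1$, $q=\theta/(8\sqrt J)$ and $\delta=\kappa$. Since $n_0\kappa^2\le\sqrt{n\min\{p,n\}}\le\sqrt{3nJ}$, we have $n_0q\delta^2\le\sqrt3/64$, and \eqref{eq:param} holds. Lemma \ref{lem:hard} gives $\E[\gap(\hat x)]\ge\theta\kappa/16$. Rescaling with $L'=6$ and $\lambda=D/3$ yields $\mathcal G\ge\kappa LD/(2304\sqrt n)$.

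\textbf{(Step 2: The term $\omega$).} Take
\[
a=\frac\omega2,\qquad q=\min\Big\{\frac\theta{8a\sqrt J},\frac1J\Big\},\qquad
\delta=\frac{\theta a}{2q\sqrt J}=\max\Big\{4a^2,\frac{\theta a\sqrt J}2\Big\}\le1 .
\]
The definition of $\omega$ gives $n_0\omega^2\le n$ and $n_0\omega^3\le\sqrt{n\min\{p,n\}}\le\sqrt{3nJ}$. Hence
\[
n_0q\delta^2=\max\Big\{\frac{n_0\omega^3}{32\sqrt{nJ}},\ \frac{n_0\omega^2}{1024\,n}\Big\}\le\frac1{10},
\]
and \eqref{eq:param} holds.

Add the known first-stage cost $\frac\theta4\|x\|^2$ to \eqref{eq:hard}. The modulus is now $\mu'=\theta/2$, and $L'=6$ is still valid. The scenarios are unchanged, so Part 2 of Lemma \ref{lem:hard} still applies. Moreover,
\[
\tfrac\theta4\big(\|x^*\|^2-\|x\|^2\big)\le\tfrac\theta2\ip{x^*}{x^*-x}=\tfrac\theta2\big(1-\ip{u_k}z\big)+\tfrac\theta2a^2\big(1-\bar Y(x)\big).
\]
Since $qa\sqrt J\,\delta=\theta a^2/2$, Part 1 of Lemma \ref{lem:hard} shows that $x^*$ remains optimal. It is the unique minimizer by strong convexity. Now $\|x-x^*\|\ge\ip{y^*/a}{y^*-y}=a(1-\bar Y(x))$, so $\E\|\hat x-x^*\|\ge\omega/4$. Rescaling with $\lambda=L/(96\mu\sqrt n)$ yields $\mathcal D\ge\omega L/(384\mu\sqrt n)$.

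\textbf{(Step 3: The pooled term).} This is the classical two-point bound. Let $X=[-1,1]$, and let $\tilde\xi\in\{\pm1\}$ have mean $\delta b$, where $b$ is a uniform sign and $\delta=(16mn)^{-1/2}$. There are at most $2mn$ scenarios, so they carry information at most $\frac18$ about $b$. By Pinsker's inequality, $\E[1-b\hat x]\ge\frac12$.

For $F=-\xi x$ the gap is $\delta(1-b\hat x)$. For $F=\frac\delta2x^2-\xi x$ the minimizer is $b$, at distance $1-b\hat x$ from $\hat x$. Rescale with $L'=2$, taking $\lambda=D/2$ in the first case and $\lambda=L\delta/(2\mu)$ in the second. This gives $\mathcal G\ge cLD/\sqrt{mn}$ and $\mathcal D\ge cL/(\mu\sqrt{mn})$.
\end{proof}

\section{Conclusion}

We have determined the minimax accuracy of one-pass compromise decisions for convex and strongly convex Lipschitz programs, in the range $B\ge C_0p^2\log(mn)$ and $p\ge100\log(200mB)$. In this range the worst-case benefit of replication is governed by the number of scenarios in the aggregation step. A scheme that only aggregates reports has the worst-case order of a single replication. This is compatible with the faster rates of \cite{DS} for fixed programs with sharp solutions.

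For implementation, the results suggest keeping a sample in the aggregation step and using the replications to correct its cost vector. The corrected problem has the usual form of a compromise problem, and Theorem \ref{thm:plain} allows it to be solved by any method.

Three questions remain open. First, our lower bounds do not cover dimensions below $100\log(200mB)$, where the upper bounds remain valid but may not be optimal. Second, we do not know whether the exact minimizer of \eqref{eq:cp} has the optimal dependence on $p$ that we prove for the Gibbs mean. Third, our reports contain $O(p^2)$ numbers, and we do not know whether $O(p)$ numbers suffice for the same rates.

\end{document}
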